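# Updating multivariate smoothing splines in polylogarithmic time for arbitrary designs in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thin plate smoothing splines of integer order $k>d/2$ are considered for data that change by insertions and deletions. So are Matérn kriging predictors of smoothness at least $1/2$ and range at most one. The design points are arbitrary points of $[0,1]^d$. For fixed $d$ and $k$ and at most $N$ updates, a deterministic algorithm is given that spends $O(\log^{7d+5}(N/\epsilon))$ operations of exact real arithmetic on each update and each query. A query names a point and a smoothing parameter in $[\epsilon,1/\epsilon]$. It returns the value of the spline, its posterior variance, and the ingredients of generalized cross-validation and of the likelihood, each with suitably normalized error at most $\epsilon$. As an application, $n$ bounded responses can be predicted sequentially, at polylogarithmic cost per observation, with regret $O(n^{d/(2p+d)})$ for Sobolev functions of unknown integer order $p>d/2$.

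*Keywords:* arbitrary design; dynamic algorithm; kriging; sequential prediction; smoothing splines

## 1. Introduction

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be observations in $[0,1]^d\times\mathbb R$. A smoothing spline estimate of the regression function minimizes

$$\sum_{i=1}^n|y_i-f(x_i)|^2+\lambda J^2(f), \tag{1}$$

where $J^2(f)$ measures the derivatives of $f$ of order $k>d/2$. The design points may coincide, cluster at many scales or lie close to a curve.

The statistical theory of these estimates can dispense with regularity of the design. For bounded, independent and identically distributed data, Kohler, Krzyżak and Schäfer (2002) chose $k$ and $\lambda$ by structural risk minimization. They showed that the truncated spline attains the rate of Stone (1982), up to a logarithmic factor, for every design distribution.

It is natural to ask whether the spline can also be kept up to date cheaply for every design, as observations arrive or are withdrawn. This is the basic operation of sequential design, online prediction and deletion diagnostics. For $d\geq2$ the usual update of a matrix factorization takes order $n^2$ operations. One new observation typically changes all $n$ coefficients of the spline. Where the design is sparse, it can change the function substantially at distances of order one. It is therefore not evident that an update can be made in much less time than it takes to read the data.

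In this paper we show that, in fixed dimension and exact real arithmetic, a number of operations polynomial in $\log(N/\epsilon)$ suffices in the worst case. Here $N$ bounds the number of updates and $\epsilon$ is the accuracy. The same bound holds for evaluating the spline, its posterior variance and the usual tuning criteria, at any $\lambda\in[\epsilon,1/\epsilon]$ named at the time of the query.

The reason is that an update is local at each scale separately. Consider the Fisher information about one scale of the function, with all finer scales treated as noise. We prove that it is bounded and nearly banded, uniformly over designs. We also prove that the information at one scale determines that at the next by a stable local rule.

### 1.1. Discussion of related results

For $d=1$, the spline can be computed from sorted data in linear time (Reinsch 1967), and it has a state space form (Wecker and Ansley 1983). The multivariate theory is described in Duchon (1977), Wahba (1990) and Wendland (2005).

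Many fast methods exist for a fixed multivariate data set; see Ambikasaran *et al.* (2016), Avesani *et al.* (2026) and Geoga and O'Neil (2026). Schäfer, Katzfuss and Owhadi (2021) prove that kernel matrices of elliptic Green's functions can be factorized approximately in $O(n\log^{2d}(n/\epsilon))$ operations. Their constant depends on the ratio of the separation of the points to their fill distance. Angleitner *et al.* (2021) prove that inverse interpolation matrices have accurate hierarchical approximations for non-uniform points. Fefferman *et al.* (2014) interpolate arbitrary data in $O(n\log n)$ operations, within a constant factor of the least Sobolev norm, when the integrability exponent exceeds $d$.

For changing data, Stanton *et al.* (2021) obtain update costs independent of $n$ by interpolating the kernel from a fixed grid. The cost is polynomial in the size of the grid, and for kernels of finite smoothness this size grows as a power of $1/\epsilon$. Koppel *et al.* (2020) maintain a compressed dictionary, at a cost polynomial in its size. Huang *et al.* (2022) maintain sums of Gaussian kernels with given coefficients, whereas our coefficients solve a changing linear system. Closest in spirit are Minden *et al.* (2016), who update hierarchical factorizations of integral operators after local changes, under assumptions on the numerical ranks. For $d\geq2$ we know of no earlier polylogarithmic bound for updating (1) to arbitrary accuracy on arbitrary designs.

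Several of our tools are classical. Kernels are decomposed into Gaussians in Beylkin and Monzón (2010), among others. Fine-to-coarse filtering goes back to Chou *et al.* (1994); see also Katzfuss (2017). The exponential weighting in Lemma 3 is the method of Combes and Thomas (1973).

The regret calculation for Theorem 2 follows Vovk (2001) and Zhdanov and Kalnishkan (2013). The rate is familiar from Rakhlin and Sridharan (2014). Zadorozhnyi *et al.* (2021) study kernel forecasters for this problem, and Liautaud *et al.* (2025) study adaptive wavelet forecasters. Our contribution there is the cost of the spline forecasts.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Matrices indexed by $\mathbb Z^d$ act on $\ell_2(\mathbb Z^d)$. We set $\mathbf y=(y_i)_{i\le n}$, $f[\mathbf x]=(f(x_i))_{i\le n}$ and $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$. Truncation to $[-L,L]$ is denoted by $T_L$. The letter $c$ denotes constants that depend only on $d$ and may change from line to line.

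An *operation* is an exact arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\log$, or a memory access. The number $\Gamma(k+1)$ is regarded as given.

### 1.3. Outline of the paper

Section 2 introduces the estimate and the quantities to be maintained. Section 3 contains the theorems and Section 4 their proofs.

## 2. Definition of the estimate

We treat two penalties, each on the space of continuous functions for which it is finite.

**(TP)** The order $k>d/2$ is an integer, and
$$J^2(f)=\sum_{i_1,\ldots,i_k=1}^d\int_{\mathbb R^d}|\partial_{i_1}\cdots\partial_{i_k}f(x)|^2dx .$$
We put $\kappa=0$ and let $\mathcal P$ be the space of polynomials of total degree less than $k$.

**(M)** The order $k\geq(d+1)/2$ is real, $\kappa\geq1$, and
$$J^2(f)=(2\pi)^{-d}\int_{\mathbb R^d}(\kappa^2+|\omega|^2)^k|\hat f(\omega)|^2d\omega .$$
We put $\mathcal P=\{0\}$. This gives kriging with a Matérn covariance of smoothness $k-d/2$ and range $1/\kappa$.

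In both cases $k\geq1$ and $k-d/2\geq1/2$.

For a data set $\mathcal D$, let $V_\lambda=V_\lambda(\mathcal D)$ be the minimum of (1) and let $m_\lambda$ be a minimizer. Define the hat matrix by $m_\lambda[\mathbf x]=H_\lambda\mathbf y$, and let $S_\lambda=|\mathbf y-H_\lambda\mathbf y|^2$ be the residual sum of squares. Let $\Lambda_\lambda$ be minus the logarithm of the product of the non-zero eigenvalues of $I-H_\lambda$.

Generalized cross-validation is based on $S_\lambda$ and $\operatorname{tr}H_\lambda$, and generalized maximum likelihood on $V_\lambda$ and $\Lambda_\lambda$ (Wahba 1990). Apart from truncation and the scaling of $\lambda$, the quantity $V_\lambda/n$ is the data-dependent part of the criterion of Kohler, Krzyżak and Schäfer (2002).

The posterior variance at $x$, in units of the noise variance, is
$$v_\lambda(x)=\sup\{f(x)^2:\ |f[\mathbf x]|^2+\lambda J^2(f)\leq1\}\in[0,\infty].$$
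If it is finite, all minimizers of (1) agree at $x$.

Let $\mathcal Z$ be the set of $\alpha\in\mathbb R^n$ with $\alpha^\top p[\mathbf x]=0$ for all $p\in\mathcal P$. We use two standard facts (Duchon 1977; Wendland 2005, Chapter 10). First, the functions with $J(f)<\infty$ form a Hilbert space modulo $\mathcal P$. Second, for $\alpha\in\mathcal Z$ the functional $f\mapsto\alpha^\top f[\mathbf x]$ on this space has squared norm

$$\|\alpha\|_*^2=(2\pi)^{-d}\int\Big|\sum_i\alpha_ie^{\mathrm i\omega\cdot x_i}\Big|^2(\kappa^2+|\omega|^2)^{-k}d\omega. \tag{2}$$

Let the columns of $Z$ be an orthonormal basis of $\mathcal Z$, and define the symmetric matrix $Q$ by $\xi^\top Q\xi=\|Z\xi\|_*^2$.

**Lemma 1.** *For every data set and every $\lambda>0$, a minimizer of* (1) *exists, and*
$$I-H_\lambda=\lambda Z(\lambda I+Q)^{-1}Z^\top,\qquad V_\lambda=\mathbf y^\top(I-H_\lambda)\mathbf y. \tag{3}$$
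*If a pair $(x,y)$ is added to $\mathcal D$, then, with the convention $1/\infty=0$,*
$$V_\lambda(\mathcal D+(x,y))=V_\lambda(\mathcal D)+\frac{(y-m_\lambda(x))^2}{1+v_\lambda(x)}. \tag{4}$$

**Proof.** Minimizing (1) over the addition of elements of $\mathcal P$ leaves $|Z^\top\mathbf y-Af|^2+\lambda J^2(f)$, where $Af=Z^\top f[\mathbf x]$ and $AA^*=Q$. This ridge problem has the solution $A^*(\lambda I+Q)^{-1}Z^\top\mathbf y$, which gives (3).

At $f=m_\lambda+g$ the criterion (1) equals $V_\lambda+|g[\mathbf x]|^2+\lambda J^2(g)$. The infimum of the last two terms subject to $g(x)=u$ is $u^2/v_\lambda(x)$. Adding $(y-m_\lambda(x)-u)^2$ and minimizing over $u$ gives (4). □

## 3. Main results

**Theorem 1.** *Let the penalty be* (TP) *or* (M), *and let $N\geq2$ and $0<\epsilon\leq1/2$. There is a deterministic algorithm that starts from the empty data set and accepts any sequence of at most $N$ insertions and deletions of pairs in $[0,1]^d\times\mathbb R$. Between updates it answers any number of queries $(\lambda,x)\in[\epsilon,1/\epsilon]\times[0,1]^d$ about the current data, as follows.*

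*(a) It returns $V_\lambda$ and $S_\lambda$ with relative error at most $\epsilon$, and $\operatorname{tr}H_\lambda$ and $\Lambda_\lambda$ with absolute error at most $\epsilon$.*

*(b) It decides whether $v_\lambda(x)$ is finite. If so, it returns numbers $\tilde m$ and $\tilde v$ with*
$$|\tilde m-m_\lambda(x)|\leq\epsilon\sqrt{V_\lambda\,(1+v_\lambda(x))},\qquad|\tilde v-v_\lambda(x)|\leq\epsilon\,(1+v_\lambda(x)).$$

*The initialization, each update and each query take at most*
$$c\,k^{13d+5}\big(k+\log(N/\epsilon)\big)^{7d+5} \tag{5}$$
*operations, where $c$ depends only on $d$. With $n$ pairs present, the memory used is at most $n+1$ times* (5).

**Remark 1.** The points need not be distinct, separated or unisolvent for $\mathcal P$. Since the algorithm is deterministic, updates and queries may depend on earlier answers.

**Remark 2.** In (b) we always have $V_\lambda\leq|\mathbf y|^2$. Moreover $v_\lambda\leq1$ at the design points, and $v_\lambda\leq2/\lambda$ everywhere in case (M), by Lemma 2 below. In these situations (b) gives absolute error bounds. In case (TP) the spline and its variance can be arbitrarily large away from the design, as in Remark 5 of Kohler, Krzyżak and Schäfer (2002). There the error is small relative to the predictive standard deviation.

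**Remark 3.** In case (M), the theorem permits simulation of a Matérn field, observed with Gaussian noise of variance $\lambda$, at $N$ adaptively chosen points. Given the past, the next observation is normal with mean $m_\lambda(x)$ and variance $\lambda(1+v_\lambda(x))$. Using $\tilde m$ and $\tilde v$ changes this law by at most $c\epsilon(1+\sqrt{V_\lambda/\lambda})$ in total variation. By (4), $V_\lambda/\lambda$ is chi-squared with at most $N$ degrees of freedom under the exact law. The joint law of the observations is therefore reproduced within $c\epsilon N^{3/2}$.

**Remark 4.** The exponent in (5) is large, and we make no claim about practical speed. Rounding errors are not analysed.

The bound (5) is polynomial in $k$, so splines of a growing number of orders can be run side by side. Let $\|f\|_p$ denote $J(f)$ in case (M) with $k=p$ and $\kappa=1$. This is a norm on the Sobolev space $W^p(\mathbb R^d)$.

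**Theorem 2.** *Let $n\geq3$ and $L>0$ be given. There is a deterministic rule that computes a prediction $\hat y_t$ from $x_t$ and the first $t-1$ pairs, uses at most $c(\log n)^c$ operations per step, and has the following property. For every sequence of $n$ pairs in $[0,1]^d\times[-L,L]$, every integer $p$ with $d/2<p\leq d+\log n$ and every $f\in W^p(\mathbb R^d)$,*
$$\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n(y_t-f(x_t))^2\leq c_{p,d}\Big(L^{4p/(2p+d)}\big(n\|f\|_p^2\big)^{d/(2p+d)}+L^2\log\log n\Big),$$
*where $c_{p,d}$ depends only on $p$ and $d$.*

**Remark 5.** Suppose that the pairs are independent copies of $(X,Y)\in[0,1]^d\times[-L,L]$, with regression function $m\in W^p(\mathbb R^d)$ for an integer $p>d/2$. Let $\hat m_t(x)$ be the prediction that the rule would make at $x$ in step $t$. Taking expectations gives
$$\frac1n\sum_{t=1}^n\mathbf E\int|\hat m_t-m|^2dP_X=O\big(n^{-2p/(2p+d)}\big)$$
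for every design distribution, with no logarithmic factor. This bounds the average error over time, whereas Kohler, Krzyżak and Schäfer (2002) bound the error of the final estimate.

## 4. Proofs

We need three auxiliary results on Gaussian kernels. Set
$$g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad w(t)=\frac{t^{k-1}e^{-\kappa^2t}}{\Gamma(k)},$$
$$G_t=\big(g_t(x_i-x_l)\big)_{i,l\leq n},\qquad K(a,b)=\int_a^bw(t)G_t\,dt .$$
We have $\hat g_t(\omega)=e^{-t|\omega|^2}$ and $\int_0^\infty w(t)e^{-t|\omega|^2}dt=(\kappa^2+|\omega|^2)^{-k}$. Hence $G_t\succeq0$, and (2) becomes

$$\|\alpha\|_*^2=\int_0^\infty w(t)\,\alpha^\top G_t\alpha\,dt. \tag{6}$$

**Lemma 2.** *There is a constant $c_1=c_1(d)\geq1$ such that, for $0<a\leq1\leq b$ and $\alpha\in\mathcal Z$,*
$$\int_0^aw(t)g_t(0)\,dt\leq\sqrt a,\qquad\|K(0,a)\|\leq n\sqrt a,\qquad\int_b^\infty w(t)\,\alpha^\top G_t\alpha\,dt\leq\frac{c_1n|\alpha|^2}{\sqrt b}.$$
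*In case* (M) *one can take $c_1=1$.*

**Proof.** Put $\nu=k-d/2\geq1/2$. The first integral is at most $(4\pi)^{-d/2}a^\nu/(\nu\Gamma(k))$, and $\Gamma(k)>0.88$. This proves the first two bounds.

In case (M) the third bound follows from $\int_0^\infty w\leq1$ and $\|G_t\|\leq ng_b(0)$ for $t\geq b$.

In case (TP) let $r<k$. Every monomial in $|x-x'|^{2r}$ has degree less than $k$ in $x$ or in $x'$. Thus $\sum_{i,l}\alpha_i\alpha_l|x_i-x_l|^{2r}=0$. Taylor's formula for the exponential gives
$$\alpha^\top G_t\alpha\leq n|\alpha|^2(4\pi t)^{-d/2}\frac{(d/4t)^k}{k!}.$$
The integrand is therefore at most $e^{d/4}n|\alpha|^2t^{-1-d/2}$. □

The next lemma is the source of locality. Its rate of decay depends neither on the design nor on $\lambda$.

**Lemma 3.** *Let $0<a\leq\min\{1,\tau\}$ and $4n\sqrt a\leq\lambda$. Then $\Sigma=\lambda I+K(a,\tau)$ satisfies*
$$|(\Sigma^{-1})_{il}|\leq\frac2\lambda\exp\Big(-\frac{|x_i-x_l|}{2\sqrt{k\tau}}\Big).$$

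**Proof.** Take $\zeta\in\mathbb R^d$ with $|\zeta|^2=1/(4k\tau)$, and put $D=\operatorname{diag}(e^{\zeta\cdot x_i})$. The symmetric part of $D\Sigma D^{-1}$ is
$$\lambda I+\int_a^\tau w(t)G_t^\zeta\,dt,$$
where $G_t^\zeta$ is the matrix of the kernel $g_t(x)\cosh(\zeta\cdot x)$. We have $g_t(x)e^{\zeta\cdot x}=e^{t|\zeta|^2}g_t(x-2t\zeta)$. So for $t\leq\tau$ this kernel is bounded by $2g_t(0)$, and its Fourier transform is $e^{-t(|\omega|^2-|\zeta|^2)}\cos(2t\zeta\cdot\omega)$.

We claim that $\int_0^\tau w(t)G_t^\zeta dt\succeq0$. Fix $\omega$ and put $b=\kappa^2+|\omega|^2-|\zeta|^2$. Let $\langle\cdot\rangle$ denote the average over $t\in[0,\tau]$ with weight $t^{k-1}e^{-bt}$. By Fourier inversion it suffices to show that $\langle\cos(2t\zeta\cdot\omega)\rangle\geq0$.

Integration by parts gives $b\langle t\rangle\leq k$, whatever the sign of $b$. Hence $|\omega|^2\langle t\rangle\leq k+|\zeta|^2\tau\leq2k$, and
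$$\langle\cos(2t\zeta\cdot\omega)\rangle\geq1-2|\zeta|^2|\omega|^2\langle t^2\rangle\geq1-4k\tau|\zeta|^2=0 .$$
This proves the claim.

By Lemma 2, $\|\int_0^aw(t)G_t^\zeta dt\|\leq2n\sqrt a\leq\lambda/2$. The symmetric part of $D\Sigma D^{-1}$ is therefore at least $(\lambda/2)I$, so $\|D\Sigma^{-1}D^{-1}\|\leq2/\lambda$. Take the $(i,l)$ entry, with $\zeta$ in the direction of $x_i-x_l$. □

**Lemma 4.** *Let $h>0$, and let $q$ exceed a constant depending only on $d$. If $\sigma\geq qh^2/18$ and $s,s'\geq qh^2/9$, then for all $x,x'\in\mathbb R^d$,*
$$h^d\sum_{z\in\mathbb Z^d}g_\sigma(hz-x)=1+\theta,\qquad h^d\sum_{z\in\mathbb Z^d}g_s(x-hz)g_{s'}(hz-x')=(1+\theta')g_{s+s'}(x-x'),$$
*where $|\theta|,|\theta'|\leq e^{-q}$.*

**Proof.** Poisson summation gives
$$|\theta|\leq\sum_{z\neq0}e^{-4\pi^2\sigma|z|^2/h^2}\leq\sum_{z\neq0}e^{-2q|z|^2}\leq e^{-q}.$$
For the second formula, write $g_s(x-u)g_{s'}(u-x')=g_{s+s'}(x-x')g_\sigma(u-x'')$. Here $x''$ does not depend on $u$, and $\sigma=ss'/(s+s')\geq qh^2/18$. □

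**Proof of Theorem 1.** Put
$$\ell=\lceil c_2(k+\log(N/\epsilon))\rceil,\qquad q=\lceil c_3k\ell\log\ell\rceil,\qquad\rho=6kq^{3/2}.$$
The constants $c_2,c_3\geq3$ depend only on $d$ and will be taken large. The constants $c$ in Steps 1–3 depend on neither of them. All data sets below have $n\leq N+1\leq e^\ell$ elements.

Call a quantity *moderate* if it is at most $q^ce^{ck\ell}$, and *negligible* if it is at most $q^ce^{ck\ell}e^{-q}$. We write $A\approx B$ if $\|A-B\|$ is negligible.

The proof has six steps. In Steps 1–4, $\lambda\in[e^{-\ell},2e^\ell]$ is fixed.

*Step 1. Decomposition into scales.* Let $\beta=(9/8)^{1/k}$, so that $1/(9k)\leq\beta-1\leq1/8$. Set $t_j=e^{-8\ell}\beta^j$, and let $M$ be the first index with $t_M\geq c_1^2e^{8\ell}$. Then $M\leq ck\ell$. For $0\leq j\leq M$ put
$$\Sigma_j=\lambda I+K(t_0,t_j),\qquad\Sigma=\Sigma_M .$$
By (6) and Lemma 2, the omitted scales contribute at most $2e^{-3\ell}|\alpha|^2$ to $\|\alpha\|_*^2$. Hence

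$$(1-e^{-\ell})(\lambda I+Q)\preceq Z^\top\Sigma Z\preceq\lambda I+Q. \tag{7}$$

We represent scale $j$ on the grid $h_j\mathbb Z^d$, using
$$s_j=\frac{t_j}{2\beta},\qquad h_j^2=\frac{s_j}{kq},\qquad a_j^2=\frac{(2s_j)^ke^{-2\kappa^2s_j}}{\Gamma(k+1)} .$$
For $i\leq n$ and $z,z'\in\mathbb Z^d$ define
$$\begin{aligned}
\Phi_j(i,z)&=a_jh_j^{d/2}g_{s_j}(x_i-h_jz),\\
C_j(z,z')&=a_j^{-2}h_j^d\int_{t_j}^{t_{j+1}}w(t)\,g_{t-2s_j}(h_j(z-z'))\,dt,\\
U_j(z',z)&=(a_{j+1}/a_j)(h_{j+1}h_j)^{d/2}g_{s_{j+1}-s_j}(h_{j+1}z'-h_jz).
\end{aligned}$$
The matrices $C_j\succeq0$ and $U_j$ do not depend on the data. Every subscript of $g$ in these definitions lies in $[qh_j^2/9,\,kqh_j^2]$, and in particular is at least $qh_{j+1}^2/18$.

We have
$$a_j^{-2}\int_{t_j}^{t_{j+1}}w(t)\,dt\leq\beta^{2k}-\beta^k=\frac9{64},\qquad\frac{a_{j+1}}{a_j}\leq\beta^{k/2}.$$
The Schur test bounds the norm of a matrix by the geometric mean of its largest absolute row and column sums. Together with the first formula of Lemma 4, it gives

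$$\|C_j\|\leq1/5,\qquad\|U_j\|\leq2. \tag{8}$$

The numbers $n$, $1/\lambda$, $a_j$, $1/h_j$, $g_{2s_j}(0)$ and $\|\Sigma_j\|$ are moderate. By the second formula of Lemma 4, applied twice for the middle relation,

$$\Phi_j\Phi_j^\top\approx a_j^2G_{2s_j},\qquad\Phi_jC_j\Phi_j^\top\approx K(t_j,t_{j+1}),\qquad\Phi_jU_j^\top\approx\Phi_{j+1}. \tag{9}$$

Indeed, each relation holds entrywise with relative error at most $3e^{-q}$. The first shows that the matrices $\Phi_j$ have moderate Hilbert–Schmidt norm. Thus all three right-hand sides do, and the errors are negligible in norm.

*Step 2. The information matrices.* Set
$$F_j=\Phi_j^\top\Sigma_j^{-1}\Phi_j,\qquad\Psi_j=\Sigma_j^{-1}\Phi_j .$$
We show that $F_j$ is bounded and nearly banded, and that it satisfies a recursion.

Since $a_j^2e^{-2s_j|\omega|^2}\leq\int_0^{2s_j}w(t)e^{-t|\omega|^2}dt$, we have
$$a_j^2G_{2s_j}\preceq K(0,t_j)\preceq\Sigma_j-(\lambda/2)I .$$
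For $c_3$ large, (9) now yields $\Phi_j\Phi_j^\top\preceq\Sigma_j$. Equivalently,

$$\|F_j\|\leq1. \tag{10}$$

Apply Lemma 3 with $a=t_0$ and $\tau=t_j$, and note that $h_j/(2\sqrt{kt_j})\geq1/(3k\sqrt q)$. With $u=x_i/h_j-z$, the entry $\Phi_j(i,z)$ is at most a moderate multiple of
$$e^{-|u|^2/(4kq)}\leq e^{1-|u|/(3k\sqrt q)} .$$
By the triangle inequality, $|F_j(z,z')|$ is at most a moderate multiple of $\exp(-|z-z'|/(3k\sqrt q))$.

Let $[A]_\rho$ be the matrix obtained from $A$ by setting the entries with $|z-z'|>\rho$ to zero. The Schur test gives

$$[F_j]_\rho\approx F_j,\qquad\text{and}\qquad\|[A]_\rho\|\leq(2\rho+1)^d\|A\|\ \text{ for every }A. \tag{11}$$

Put $R_j=(I+C_jF_j)^{-1}$. By (8) and (10), $\|R_j\|\leq5/4$. The matrix $\Sigma_j'=\Sigma_j+\Phi_jC_j\Phi_j^\top$ satisfies $\Sigma_j'\Psi_j=\Phi_j(I+C_jF_j)$. Therefore
$$(\Sigma_j')^{-1}\Phi_j=\Psi_jR_j,\qquad(\Sigma_j')^{-1}=\Sigma_j^{-1}-\Psi_jR_jC_j\Psi_j^\top .$$
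Both $\Sigma_j'$ and $\Sigma_{j+1}$ are at least $\lambda I$, and $\Sigma_j'\approx\Sigma_{j+1}$ by (9). So their inverses differ negligibly. Using also the last relation in (9), we obtain

$$F_{j+1}\approx U_jF_jR_jU_j^\top,\qquad\Psi_{j+1}\approx\Psi_jR_jU_j^\top,\qquad\Sigma_{j+1}^{-1}\approx\Sigma_j^{-1}-\Psi_jR_jC_j\Psi_j^\top. \tag{12}$$

*Step 3. A banded recursion.* Define $\tilde\Phi_0$, $\tilde C_j$ and $\tilde U_j$ by setting the entries with $|u|>\rho$ to zero. Here $u$ stands for $x_i/h_0-z$, $z-z'$ and $\sqrt\beta z'-z$, respectively. The original entries are at most moderate multiples of $e^{-|u|^2/(4kq)}$, so these changes are negligible.

The integrals in $\tilde C_j$ are evaluated approximately. After the substitution $t=2s_j\xi$, the entry $C_j(z,z')$ is the integral over $[\beta,\beta^2]$ of
$$k\xi^{k-1}e^{-2\kappa^2s_j(\xi-1)}\big(8\pi kq(\xi-1)\big)^{-d/2}\exp\Big(-\frac{|z-z'|^2}{8kq(\xi-1)}\Big).$$
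Consider the complex disc of radius $\beta^2-\beta$ about the midpoint of this interval. There $\operatorname{Re}(\xi-1)\geq(\beta-1)/3$ and $|\xi|\leq\beta^3$, so the integrand is analytic and bounded by $ck$. We integrate its Taylor polynomial of degree $2q$. This takes $O(q^2)$ operations and causes a negligible error. The resulting $\tilde C_j$ is symmetric, and for $c_3$ large we have $\|\tilde C_j\|\leq1/4$ and $\|\tilde U_j\|\leq3$.

Start from $\tilde F_0=[\tilde\Phi_0^\top\tilde\Phi_0/\lambda]_\rho$ and $\tilde\Psi_0=\tilde\Phi_0/\lambda$, and define

$$\tilde R_j=\sum_{i=0}^q(-\tilde C_j\tilde F_j)^i,\qquad\tilde F_{j+1}=[\tilde U_j\tilde F_j\tilde R_j\tilde U_j^\top]_\rho,\qquad\tilde\Psi_{j+1}=\tilde\Psi_j\tilde R_j\tilde U_j^\top, \tag{13}$$

$$B_\lambda=\lambda^{-1}I-\sum_{j<M}\tilde\Psi_j\tilde R_j\tilde C_j\tilde\Psi_j^\top. \tag{14}$$

The matrices $\tilde F_j$ and $B_\lambda$ are symmetric and do not depend on the responses. We claim that

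$$(1-e^{-6\ell})\Sigma^{-1}\preceq B_\lambda\preceq(1+e^{-6\ell})\Sigma^{-1}. \tag{15}$$

Put $\delta_j=\|\tilde F_j-F_j\|$ and $\delta_j'=\|\tilde\Psi_j-\Psi_j\|$. Both are negligible for $j=0$. Let $\eta\geq e^{-q}$ be a negligible bound for these two numbers and for all the negligible errors above.

Suppose that $\delta_j\leq1/3$. Then (10) gives $\|\tilde C_j\tilde F_j\|\leq1/3$. Hence $\tilde R_j$ is within $3^{-q}$ of $(I+\tilde C_j\tilde F_j)^{-1}$, and
$$\|\tilde R_j\|\leq3/2,\qquad\|\tilde R_j-R_j\|\leq c(\delta_j+\eta).$$
Comparing (12) with (13), and using (11), we get
$$\delta_{j+1}\leq c\rho^d(\delta_j+\eta),\qquad\delta_{j+1}'\leq c\delta_j'+c(1+\|\Psi_j\|)(\delta_j+\eta).$$

The norms $\|\Psi_j\|$ are moderate, $\rho\leq6q^3$ and $M\leq ck\ell$. By induction, all $\delta_j$ and $\delta_j'$ are at most
$$\exp(ck\ell\log q-q),$$
provided this number is at most $1/3$. Summing the last relation in (12) and comparing with (14) gives a bound of the same form for $\|\Sigma\|\,\|B_\lambda-\Sigma^{-1}\|$.

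Finally, $\log q\leq(3+\log(2c_3))\log\ell$. So for $c_3$ large all these bounds are below $e^{-6\ell}$. This closes the induction and proves (15).

*Step 4. Updates are local.* By a *channel* we mean a vector $u\in\mathbb R^n$ whose $i$th coordinate is attached to the $i$th observation. We use the following channels, at most $k^d+2$ in all:

- the vector $\mathbf y$;
- the vectors $p[\mathbf x]$ for the monomials $p\in\mathcal P$;
- one spare channel, which is normally zero.

The algorithm stores the non-zero entries of the matrices $\tilde F_j$ and of the vectors $b_j(u)=\tilde\Psi_j^\top u$ in balanced search trees. By (13),
$$b_{j+1}(u)=\tilde U_j\tilde R_j^\top b_j(u).$$
For each pair of channels it also stores $u^\top u'$ and

$$u^\top B_\lambda u'=\lambda^{-1}u^\top u'-\sum_{j<M}\sum_{z}b_j(u)_z\,\big(\tilde R_j\tilde C_jb_j(u')\big)_z. \tag{16}$$

The matrices $\tilde\Psi_j$, $\tilde R_j$ and $B_\lambda$ are never formed. Each update will reproduce exactly the values defined by (13) and (16) for the new data. Hence the errors of Step 3 do not accumulate over time.

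Suppose that an observation at $x$ is inserted or deleted. Both $\tilde F_0$ and $b_0(u)$ are sums over the observations, so we add or subtract one term. This affects only indices within $r_0=\rho$ of $x/h_0$.

Put $\Delta=(2q+2)\rho$. Every factor $\tilde U_j$, $\tilde F_j$ or $\tilde C_j$ has range at most $\rho$. Therefore row $z'$ of $\tilde F_{j+1}$ and the entry $b_{j+1}(u)_{z'}$ depend only on those entries of $\tilde F_j$ and $b_j(u)$ whose indices lie within $\Delta$ of $\sqrt\beta z'$.

Suppose that all changed entries at level $j$ have their indices within $r_j$ of $x/h_j$. Recall that $h_{j+1}=\sqrt\beta h_j$ and that $\tilde F_{j+1}$ is symmetric. It follows that the same holds at level $j+1$, with
$$r_{j+1}=(r_j+\Delta)/\sqrt\beta .$$
Consequently, at every level,

$$r_j\leq r_*:=\frac{\Delta}{\sqrt\beta-1}\leq ck\Delta. \tag{17}$$

We recompute these rows and entries, level by level. In (16), only the terms with $|z-x/h_j|\leq r_*+\Delta$ can change. We subtract their old values and add their new values.

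It remains to count operations. At each of the $M\leq cq$ levels there are at most $c(k\Delta)^d$ indices to treat. Each requires $O(q)$ products of a vector having at most $c\Delta^d$ non-zero entries with a matrix having at most $c\rho^d$ non-zero entries per row and column. The pairs of channels contribute a factor of at most $ck^{2d}$.

The current data could have been built by $n$ insertions. So by (17) each tree has at most $n(cr_*)^{2d}$ entries, and an access costs $O(q)$. The lattice points near $x/h_j$ are located by bisection in $O(q)$ operations. The total cost of an update is at most

$$c\,q\cdot(k\Delta)^d\cdot q\Delta^d\rho^d\cdot k^{2d}\cdot q\ \leq\ c\,k^{6d}q^{13d/2+3}. \tag{18}$$

This also covers the computation of the entries of $\tilde C_j$ and $\tilde U_j$ that are needed. The memory used is at most $n+1$ times (18).

*Step 5. The determinant, and all values of $\lambda$.* From now on write $\Sigma(\lambda)=\lambda I+K(t_0,t_M)$.

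Let $\mathbf e$ be the coordinate vector of an observation that has just been inserted or is about to be deleted. By Cramer's rule, $\mathbf e^\top\Sigma(\lambda)^{-1}\mathbf e$ is the ratio of the determinants without and with this observation. We obtain $\mathbf e^\top B_\lambda\mathbf e$ by temporarily setting the spare channel to $\mathbf e$. This takes a bounded number of the updates of Step 4. By (15), we can thus maintain a counter for $\log\det\Sigma(\lambda)$ with error at most $2Ne^{-6\ell}$.

Cover $[e^{-\ell},e^\ell]$ by $O(\ell)$ intervals $[\mu,3\mu/2]$ with $\mu\in[e^{-\ell},e^\ell]$. In each take $r+1$ equally spaced nodes $\lambda_0,\ldots,\lambda_r$, including the endpoints, where $r=4\ell$. We run the above algorithm at every node. This multiplies (18) by $O(\ell^2)$, and the result is bounded by (5).

For $\lambda\in[\mu,3\mu/2]$ let $\pi_i(\lambda)$ be the Lagrange interpolation weights. They satisfy $|\pi_i(\lambda)|\leq\binom ri$, so $\sum_i|\pi_i(\lambda)|\leq2^r$. For every $u\geq0$,
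$$\frac1{\lambda+u}-\sum_i\frac{\pi_i(\lambda)}{\lambda_i+u}=\frac1{\lambda+u}\prod_i\frac{\lambda_i-\lambda}{\lambda_i+u},$$
and the product has modulus at most $2^{-r-1}$. The Lagrange remainder for $\lambda\mapsto\log(\lambda+u)$ is also at most $2^{-r-1}$.

Apply these bounds to the eigenvalues $u$ of $K(t_0,t_M)$, and use (15) at the nodes. The matrix $\bar B_\lambda=\sum_i\pi_i(\lambda)B_{\lambda_i}$ then approximates $\Sigma(\lambda)^{-1}$ with relative error at most $2^{-r-1}+\frac32\,2^re^{-6\ell}$. Thus

$$(1-e^{-\ell})\Sigma(\lambda)^{-1}\preceq\bar B_\lambda\preceq(1+e^{-\ell})\Sigma(\lambda)^{-1}. \tag{19}$$

Likewise, interpolating the counters gives $\log\det\Sigma(\lambda)$ with error at most
$$n2^{-r-1}+2^{r+1}Ne^{-6\ell}\leq e^{-\ell}.$$

*Step 6. Answering a query.* From the stored products $u^\top u'$, select a maximal linearly independent set of monomial channels. Let $P$ be the matrix with these columns. The columns of $P$ and $Z$ span orthogonal complements, so block inversion gives, with $\Sigma=\Sigma(\lambda)$,

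$$\min_\xi(\mathbf y-P\xi)^\top\Sigma^{-1}(\mathbf y-P\xi)=\mathbf y^\top Z(Z^\top\Sigma Z)^{-1}Z^\top\mathbf y, \tag{20}$$

$$\det(Z^\top\Sigma Z)=\det\Sigma\cdot\frac{\det(P^\top\Sigma^{-1}P)}{\det(P^\top P)}. \tag{21}$$

Empty determinants are equal to one. Put $\gamma=3e^{-\ell}$. By the choice of $c_2$, we can make $\gamma$ smaller than any fixed power of $\epsilon/N$.

*The minimum of the criterion.* From the stored numbers we compute
$$\tilde V_\lambda=\lambda\min_\xi(\mathbf y-P\xi)^\top\bar B_\lambda(\mathbf y-P\xi)$$
by solving a linear system of order at most $k^d$. By (3), (7), (19) and (20),

$$(1-\gamma)V_\lambda\leq\tilde V_\lambda\leq(1+\gamma)V_\lambda\qquad\text{for every }\mathbf y. \tag{22}$$

The conditioning of $P$ does not enter this bound.

*The spline and its variance.* Insert $(x,y)$ temporarily for $y=-1,0,1$, leaving the determinant counters untouched. Since $\bar B_\lambda$ does not depend on the responses, $y\mapsto\tilde V_\lambda(\mathcal D+(x,y))$ is a polynomial of degree at most two. The three values determine it. By (22), for every real $y$ it lies between $1-\gamma$ and $1+\gamma$ times the right-hand side of (4).

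Its quadratic coefficient therefore vanishes exactly when $v_\lambda(x)=\infty$. Otherwise write this coefficient as $1/(1+\tilde v)$, and let $\tilde m$ be the minimizer of the polynomial. Letting $y\to\infty$ gives $|\tilde v-v_\lambda(x)|\leq2\gamma(1+v_\lambda(x))$. Comparing the values at $\tilde m$ and at $m_\lambda(x)$ gives
$$(1-\gamma)\Big(V_\lambda+\frac{(\tilde m-m_\lambda(x))^2}{1+v_\lambda(x)}\Big)\leq(1+\gamma)V_\lambda .$$
This proves (b) once $\gamma\leq\epsilon^2/4$.

*The residual sum of squares.* Let $\sigma_i$ be the eigenvalues of $Q$, and let $y_i'$ be the coordinates of $Z^\top\mathbf y$ in a corresponding orthonormal eigenbasis. Lemma 2 with $a=b=1$ gives $0\leq\sigma_i\leq cn$. By (3),
$$V_\lambda=\sum_i\frac{\lambda\,y_i'^2}{\lambda+\sigma_i},\qquad S_\lambda=\sum_i\frac{\lambda^2y_i'^2}{(\lambda+\sigma_i)^2},\qquad\Lambda_\lambda=\sum_i\log\Big(1+\frac{\sigma_i}\lambda\Big).$$
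In particular, $V_\lambda\leq(1+cN/\epsilon)S_\lambda$. Put $\theta=\sqrt\gamma$. The number
$$\frac1\theta\Big(V_\lambda-\frac{V_{(1+\theta)\lambda}}{1+\theta}\Big)=\sum_i\frac{\lambda^2y_i'^2}{(\lambda+\sigma_i)((1+\theta)\lambda+\sigma_i)}$$
lies between $S_\lambda/(1+\theta)$ and $S_\lambda$. Replacing $V$ by $\tilde V$ changes it by at most $2\theta V_\lambda$. We thus obtain $S_\lambda$ with relative error at most $c\theta N/\epsilon$.

*The determinant and the trace.* We have $\Lambda_\lambda=\log\det(\lambda I+Q)-(\dim\mathcal Z)\log\lambda$, and $\dim\mathcal Z$ is known exactly. So (7), (19), (21) and the interpolated counter give $\Lambda_\lambda$ with error at most $cN\gamma$. Moreover,
$$\operatorname{tr}H_\lambda=n-\dim\mathcal Z-\frac{\partial\Lambda_\lambda}{\partial\log\lambda},\qquad0\leq\frac{\partial^2\Lambda_\lambda}{\partial(\log\lambda)^2}\leq n .$$
A difference quotient with step $\theta$ in $\log\lambda$ gives $\operatorname{tr}H_\lambda$ with error at most $cN\theta$.

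For $c_2$ large all these errors are at most $\epsilon$, which proves (a). A query uses a bounded number of updates and interpolations, and linear algebra of order at most $k^d+2$. Its cost is therefore bounded by (5). □

**Proof of Theorem 2.** We use penalty (M) with $\kappa=1$. We take all integers $k$ with $d/2<k\leq d+\log n$, and all $\lambda\in\{n,n/2,n/4,\ldots\}$ with $\lambda\geq n^{-2k}$. There are at most $c(\log n)^3$ such pairs. The proof has three steps.

*Step 1. A single spline.* Fix $k=p$ and $\lambda$. Let $m_t$ and $v_t$ be the values at $x_t$ of the spline and the variance based on the first $t-1$ observations. Let $K=K(0,\infty)$ be the kernel matrix of all $n$ points. Then
$$\sum_t\frac{(y_t-m_t)^2}{1+v_t}=V_\lambda\leq\sum_t(y_t-f(x_t))^2+\lambda\|f\|_p^2,\qquad\prod_t(1+v_t)=\det(I+K/\lambda).$$
The first identity is obtained by summing (4). For the second, compare the coefficients of $y^2$ in (3) and (4) and use Cramer's rule.

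The loss $u_t=(y_t-T_Lm_t)^2$ is at most $\min\{(y_t-m_t)^2,4L^2\}$. Hence
$$u_t=\frac{u_t}{1+v_t}+\frac{u_tv_t}{1+v_t}\leq\frac{(y_t-m_t)^2}{1+v_t}+4L^2\log(1+v_t).$$
So the regret of the truncated spline with respect to $f$ is at most

$$\lambda\|f\|_p^2+4L^2\log\det(I+K/\lambda). \tag{23}$$

*Step 2. The determinant.* Fix a smooth function that equals one on $[0,1]^d$ and is supported in $(-\pi,\pi)^d$. Multiplication by it maps $W^p(\mathbb R^d)$ boundedly into the periodic Sobolev space of order $p$. By duality,
$$\alpha^\top K\alpha=\|\alpha\|_*^2\leq c_{p,d}\sum_{z\in\mathbb Z^d}(1+|z|^2)^{-p}\Big|\sum_t\alpha_te^{\mathrm iz\cdot x_t}\Big|^2 .$$
Put $s=n/\lambda\geq1$. The identity $\det(I+AA^*)=\det(I+A^*A)$ and Hadamard's inequality give
$$\log\det(I+K/\lambda)\leq\sum_{z\in\mathbb Z^d}\log\big(1+c_{p,d}\,s(1+|z|^2)^{-p}\big)\leq c_{p,d}'\,s^{d/2p},$$
because $2p>d$. Thus (23) is at most $n\|f\|_p^2/s+4c_{p,d}'L^2s^{d/2p}$.

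Let $s_*=(n\|f\|_p^2/L^2)^{2p/(2p+d)}$. If $s_*\leq1$, take $s=1$. If $1<s_*\leq n^{2p}$, take a power of two $s\in[s_*,2s_*]$. If $s_*>n^{2p}$, use the trivial bound $4nL^2$ for the regret. In each case one of our truncated splines has regret at most $c_{p,d}L^2(1+s_*^{d/2p})$.

*Step 3. Computation and aggregation.* For each $k$ run the algorithm of Theorem 1 with $N=n$ and $\epsilon=n^{-2k-2}$. By Remark 2, each $m_t$ is computed with error at most $L/n$. This changes the total loss of a truncated spline by at most $4L^2$.

Let $\hat y_t$ be the weighted average of the computed truncated predictions, with weights proportional to $\exp(-\text{past loss}/(8L^2))$. The function $u\mapsto\exp(-(y-u)^2/(8L^2))$ is concave on $[-L,L]$ for $|y|\leq L$. Hence the total loss exceeds that of the best pair $(k,\lambda)$ by at most $8L^2$ times the logarithm of the number of pairs (Cesa-Bianchi and Lugosi 2006, Section 3.3). This excess is at most $cL^2\log\log n$, which proves the regret bound.

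By (5), each step takes at most $c(\log n)^c$ operations. □
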